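# THREE FORWARD, ONE BACKWARD, ONE BATCH: MINIBATCH REUSE LIMITS THE LIFETIME OF HYBRID FULL-RANK FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid fine-tuning trains a low-rank adapter by backpropagation and the base weights by forward passes. LMAO takes these two steps one after the other, on the same minibatch. Existing guarantees say that such methods reach a good point, and they cover $O(\eta^{-2})$ steps at learning rate $\eta$. We ask whether LMAO stays there. For smooth strongly convex losses satisfying an explicit moment condition, it does not. After approaching the optimum in $O(\eta^{-1})$ steps, its excess loss returns to a level independent of $\eta$ after $\Theta(\eta^{-2}\log(1/\eta))$ steps. The condition holds on open sets of regression problems for every adapter rank and every matrix with at least two rows and columns. It also holds for ordinary Gaussian linear regression in a range of dimensions. The cause is the reuse of the minibatch. If the two extra forward passes precede the adapter update, or use a fresh minibatch, the loss stays low for at least $\exp(\eta^{-1/9})$ steps, with no assumed bound on the adapter. With slowly decaying learning rates, these two variants converge and LMAO does not.

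## 1 INTRODUCTION

The memory cost of backpropagation has motivated two kinds of fine-tuning methods. LoRA (Hu et al., 2022) trains a low-rank correction $BA$ to a frozen matrix $W$. MeZO (Malladi et al., 2023) trains $W$ from loss values alone. LMAO (Zhang et al., 2026) combines them. It draws a minibatch, takes a LoRA step, and then takes a MeZO step on that minibatch.

Once $W$ is trainable, the parameterization $W+BA$ is redundant. The two parts can move arbitrarily far in opposite directions without changing the loss. Such motion still matters, because the adapter's effective learning rate grows with the size of its factors. If the two optimizers disagree slightly about the location of the optimum, the loss does nothing to stop the disagreement from accumulating.

In this paper, we show that LMAO contains such a disagreement. Its zeroth-order step sees a minibatch that the adapter has just partly fitted. The resulting bias is quadratic in the factors, and it can drive them outward until training is no longer accurate. We determine the order of the time this takes. We also prove that two modifications remove the effect, each still using three forward passes and one backward pass.

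## 2 RELATED WORK

**Hybrid and Low-Rank Fine-Tuning.** Zhang et al. (2026) bound the smallest gradient along an LMAO run. They assume global smoothness in the factors and noise that vanishes at the optimum. Ma et al. (2026) analyze simultaneous hybrid updates under generalized smoothness and coercivity, which fails for $W+BA$. Both analyses restrict the horizon to $O(\eta^{-2})$. For LoRA alone, Mu & Klabjan (2026) prove deterministic convergence without bounded factors. Wang et al. (2026) show that noise with only finite variance can make the expected loss infinite. Our failure occurs with high probability on finite datasets.

**Alternating Updates.** Rosca et al. (2021) showed that alternating gradient descent encourages the second block to increase the first block's gradient norm, and observed unstable training. A similar expansion underlies first-order meta-learning (Nichol et al., 2018). Zhu et al. (2026) compare deterministic alternating and simultaneous updates over $O(1/\eta)$ steps. Our bias is the minibatch version of this known term. It vanishes at a minimizer in the deterministic case but can persist under sampling. Our contribution is its long-run effect.

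**Motion Along Minimizers.** Katzenberger (1991) and Li et al. (2022) describe noisy dynamics near a manifold of minimizers, on compact sets and over $O(\eta^{-2})$ steps. Gradient flow conserves the imbalance of the factors (Du et al., 2018), and noise changes it slowly (Ziyin et al., 2024). We use both ideas. To follow the drift until it raises the loss, we need estimates that hold uniformly up to squared factor norms of order $1/\eta$.

## 3 METHODOLOGY

### 3.1 Preliminaries

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

**LoRA.** Let $B\in\mathbb R^{m\times r}$, $A\in\mathbb R^{r\times n}$ and $X=W+BA$. The usual scaling factor can be absorbed into the factors and their learning rate. For $G\in\mathbb R^{m\times n}$, set

$$U=\begin{pmatrix}B\\A^\top\end{pmatrix},\quad L(U)=BA,\quad \widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\quad P_UG=GA^\top A+BB^\top G,$$

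and let $K_U=I+P_U$. If $G$ is a gradient with respect to $X$, then $\widehat GU$ is the gradient with respect to $U$.

**MeZO.** For a standard Gaussian matrix $Z$, the two-point estimate of a gradient $G$ is $\mathcal ZG=\langle Z,G\rangle Z$. Like Zhang et al. (2026), we let the perturbation scale tend to zero. For quadratic losses the formula is exact at every scale.

### 3.2 Three Ways to Spend the Extra Forward Passes

Let $f_\xi$ be the loss on minibatch $\xi$. Fix any ratio $\rho>0$ of the two learning rates.

**Algorithm 1** (one iteration)

1. Draw $\xi$ and $Z$ independently, and let $g=\nabla f_\xi(W+L(U))$.
2. Set $U^+=U-\eta\widehat gU$.
3. Set $W^+=W-\rho\eta\mathcal Zg'$, with $g'$ given by one of the rules below.

| Rule | $g'$ |
|---|---|
| Shared (LMAO) | $\nabla f_\xi(W+L(U^+))$ |
| Fresh | $\nabla f_{\xi'}(W+L(U^+))$, for an independent minibatch $\xi'$ |
| Simultaneous | $g$ |

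## 4 THEORY

We consider the problem $\min_{W,A,B}f(W+BA)$, where $f=\mathbb Ef_\xi$ has minimizer $X^*$. Write

$$D=X-X^*,\quad F=f(X)-f(X^*),\quad G=\nabla f(X),\quad N_\xi=\nabla f_\xi(X^*),\quad H_\xi=\nabla^2f_\xi(X^*).$$

The following assumption is in force throughout.

**Assumption 4.1** (Smoothness and noise). *We have $m,n\ge2$, and $\xi$ takes finitely many values. Each $f_\xi$ is $C^3$ with Lipschitz gradient, and $f$ is $\mu$-strongly convex. The matrices $\mathbb EN_\xi N_\xi^\top$ and $\mathbb EN_\xi^\top N_\xi$ are positive definite.*

The negative results also need a condition on two quadratic functions of the adapter:

$$\beta(U)=\mathbb E[H_\xi P_UN_\xi],\qquad q(U)=\mathbb E\big[|N_\xi A^\top|^2-|B^\top N_\xi|^2\big].$$

**Assumption 4.2** (Persistent bias). *There are $M\in\mathbb R^{m\times n}$ and $\kappa\in\mathbb R$ such that*

$$\liminf_{|U|\to\infty}\frac{\langle P_UK_U^{-1}M,\beta(U)\rangle+\kappa q(U)}{|U|^2}>0.$$

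Roughly, the bias keeps a component along one direction, after allowing for the rebalancing of the factors. Since $\|P_UK_U^{-1}\|\le1$, the condition is open in the coefficients of $\beta$ and $q$. Section 5 verifies it for regression.

In the lemmas, $\rho=1$ and extremely large draws of $Z$ are truncated. Appendix A.1 justifies both reductions. Put

$$\lambda=1+|U|^2,\qquad \mathsf T=\eta^{-2}\log(1/\eta),\qquad \mathcal G=\{|D|\le\delta,\ \eta\lambda\le\delta\}.$$

The constant $\delta$ is sufficiently small, and $\eta$ is sufficiently small given $\delta$.

**Part of LoRA.** We first record how the adapter step changes the gradient seen by MeZO.

**Lemma 4.3** (Reuse bias). *Let $b=\beta$ for the shared rule and $b=0$ for the other two. On $\mathcal G$,*

$$\mathbb Eg'=G-\eta b(U)+O(\eta\lambda|D|+\eta^2\lambda^2).$$

The next lemma separates motion along the minimizers from motion across them, uniformly in the size of the adapter.

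**Lemma 4.4** (Coordinates). *The map*

$$\Theta(\bar U,Y)=(\bar U+\widehat Y\bar U,\ X^*-L(\bar U)+Y)$$

*is injective on $\{|Y|<1/2\}$. Its inverse has uniformly bounded first and second derivatives. Its image contains the ball of radius $1/8$ around every state $(U,W)$ with $|D|\le1/16$. At such a state,*

$$d^2:=|Y|^2+|U-\bar U|^2=\langle Y,K_{\bar U}Y\rangle\le4|D|^2,\qquad D=K_{\bar U}Y+O(|D|^2),$$

$$\partial_WY[v]=K_U^{-1}v+O(|D||v|),\qquad \partial_W\bar U[v]=-\widehat{K_U^{-1}v}\,U+O(|D||v|).$$

**Lemma 4.5** (Large adapters). *Consider the shared rule under Assumption 4.2. There are a function $\Phi$ and constants $R_0\ge2$, $R_1$ and $p_1>0$ with the following properties. From any state in $\mathcal G$, the mean time to leave $\mathcal G$ or reach $|U|\le R_0$ is $O(\mathsf T)$. If initially $\Phi\ge R_1$, the state at that time is outside $\mathcal G$ with probability at least $p_1$.*

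**Part of MeZO.** The zeroth-order noise keeps the adapter from vanishing and carries it into the region $\Phi\ge R_1$.

**Lemma 4.6** (Small adapters). *For the shared rule, there is $r_0\in(0,1)$ such that, from any state in $\mathcal G$ with $0<|U|<r_0$, the mean time to leave $\mathcal G$ or reach $|U|\ge r_0$ is at most $C\eta^{-2}(1+\log(1/|U|))$.*

**Lemma 4.7** (Moderate adapters). *In the setting of Lemma 4.5, there are $r_1,p_2>0$ such that the following holds from any state in $\mathcal G$ with $r_0\le|U|\le R_0$. With probability at least $p_2$, the iterates leave $\mathcal G$ or reach $\Phi\ge R_1$ within $\eta^{-2}$ steps, and do so before $|U|\le2r_1$.*

**Alternating Optimization.** Fix an initial state with $U_0\ne0$. This includes the usual choice $B_0=0$, $A_0\ne0$. For a level $\ell>0$, define

$$\tau_{\rm in}=\min\{t:F_t\le\ell/2\},\qquad \tau_{\rm out}=\min\{t>\tau_{\rm in}:F_t>\ell\}.$$

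The remaining statements hold for every $\ell\le\ell_0$, where $\ell_0>0$ depends only on the losses, $r$ and $\rho$.

**Lemma 4.8** (Descent). *Use any rule, with nonincreasing learning rates $\eta_t\le\eta$ and $\sum_t\eta_t=\infty$. With probability tending to one as $\eta\to0$, we have $\sum_{t<\tau_{\rm in}}\eta_t\le C$ and $c\le|U_{\tau_{\rm in}}|\le C$. If $\sigma=\min\{t\ge\tau_{\rm in}:\lambda_t>\eta_t^{-1/4}\}$, then for small $\eta$,*

$$\mathbb P(\tau_{\rm out}\le\sigma\wedge T)\le C\sum_{t\le T}\exp(-\ell\eta_t^{-1/4}/2).$$

**Theorem 4.9** (Lifetime of LMAO). *Use the shared rule under Assumption 4.2. There are $c,C>0$ such that, for every $j>0$,*

$$\lim_{\eta\to0}\mathbb P\big(\tau_{\rm in}\le C/\eta,\ \tau_{\rm out}\ge c\,\mathsf T\big)=1,\qquad \limsup_{\eta\to0}\mathbb P(\tau_{\rm out}>j\,\mathsf T)\le C/j.$$

**Theorem 4.10** (Stability without reuse). *Suppose $b\equiv0$, as for the fresh and simultaneous rules. Then*

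$$\lim_{\eta\to0}\mathbb P\big(\tau_{\rm in}\le C/\eta,\ \tau_{\rm out}>\exp(\eta^{-1/9})\big)=1.$$

*For $\eta^{-2}\le T\le\exp(\eta^{-1/9})$, the average $T^{-1}\sum_{\tau_{\rm in}\le t<T}F_t$ is $O(\eta)$ in probability.*

**Theorem 4.11** (Decaying learning rates). *Let $\eta_t=\eta(t+1)^{-a}$ with $0<a<1/2$.*

1. *For the shared rule under Assumption 4.2 and any $\eta>0$, almost surely either $U_t$ is exactly zero at some finite time, or $F_t>\ell_0$ infinitely often.*
2. *If $b\equiv0$, then $\mathbb P(F_t\to0)\to1$ as $\eta\to0$.*

The proofs, given in the appendix, use projection onto the minimizers as in Katzenberger (1991) and exponential drift bounds as in Hajek (1982). The change of measure in Lemma 4.7 follows the idea of the support theorem of Stroock & Varadhan (1972).

## 5 EXAMPLES

Draw a dataset of $n_0$ independent pairs $(x,y)$, where $x\sim\mathcal N(0,I_n)$. Let $w\sim\mathcal N(0,I_m)$ be independent noise and let $\varsigma>0$. The loss $f_\xi$ averages $\frac12|Xx-y|^2$ over a minibatch of any size, sampled from the dataset with replacement.

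**Proposition 5.1.** *Assumptions 4.1 and 4.2 hold in both cases below.*

1. ***Normalized teacher.*** *Let $y=X_\circ x/|x|+\varsigma w$ with $X_\circ$ of full rank, for any $m,n\ge2$ and $r\ge1$. The assumptions hold with probability tending to one as $n_0\to\infty$.*
2. ***Linear teacher.*** *Let $y=X_\circ x+\varsigma w$, and suppose $m(n-m)\ge70\,rn^{3/2}$. The assumptions hold with probability at least $0.99$ for all large $n_0$.*

In the second case the model is correctly specified. The sampling fluctuations of the dataset alone produce the instability.

## 6 CONCLUSION

Reusing a minibatch for two redundant parameter blocks can turn a second-order bias into a failure to converge. Under Assumption 4.2, LMAO stays near the optimum for $\Theta(\eta^{-2}\log(1/\eta))$ steps. Reordering its passes or refreshing the minibatch makes this time superpolynomial.

The results concern one weight matrix, plain SGD and strongly convex losses. They show a return to a fixed loss level, not divergence of the loss to infinity. The time scale is far beyond the thousand-step experiments of Zhang et al. (2026), so those findings are unaffected. It remains open how far Assumption 4.2 can be weakened toward the necessary condition $\beta\not\equiv0$.

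# APPENDIX

## A STABILITY ANALYSIS

### A.1 Symbols and Reductions

The state is $\theta=(U,W)$, and $\Delta$ denotes a one-step increment. In one-step estimates, expectations are conditional on $\theta$, and constants do not depend on $\theta$, $\delta$ or $\eta$. Constants in the final probability bounds may depend on $\ell$ and the initial state.

**Reduction to $\rho=1$.** Replace $U$, $W$, $\eta$ and $f_\xi(X)$ by $U/\sqrt\rho$, $W/\rho$, $\rho\eta$ and $f_\xi(\rho X)/\rho^2$. This gives Algorithm 1 with $\rho=1$. The functions $\beta$ and $q$ become $\beta/\rho$ and $q/\rho^2$, so both assumptions are preserved. In these units we take $\ell_0=\mu\delta^4/2$, so that $F\le\ell_0$ implies $|D|\le\delta^2$.

**Truncation.** On the event $|Z|^2>\eta^{-1/4}$, replace $\mathcal Z$ by its conditional mean on that event. This changes a step with probability at most $C\exp(-\eta^{-1/4}/4)$, which is negligible over the horizons of Theorems 4.9 and 4.10. After truncation, $\mathbb E\mathcal Z=I$. The variable $z=1+\|\mathcal Z\|$ satisfies $z\le C\eta^{-1/4}$, and each of its moments is bounded uniformly in $\eta$. Before truncation, $\mathcal Zv$ has covariance $|v|^2I+v\otimes v$. Hence, for small $\eta$,

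$$\operatorname{Cov}(\mathcal Zv)\succeq\tfrac34|v|^2I.\tag{1}$$

**Identities.** Let $J_U$ be the derivative of $L$. Then $J_U^*v=\widehat vU$ and $P_U=J_UJ_U^*$. With $Q=B^\top B-AA^\top$, direct multiplication gives

$$\Delta L=-\eta P_Ug+\eta^2gL^\top g,\qquad \Delta Q=\eta^2(Ag^\top gA^\top-B^\top gg^\top B).\tag{2}$$

Finally, put $H=\mathbb EH_\xi$ and

$$\nu(U)=\mathbb E|\widehat N_\xi U|^2\ge c|U|^2,\qquad \mathcal E=\delta\eta|D|^2+\delta\eta^2\lambda+\eta^2\sqrt\lambda.$$

### A.2 Proof of Lemma 4.3

*Proof.* On $\mathcal G$ we have $g=N_\xi+O(|D|)$ and $|\Delta L|\le C\eta\lambda$. In particular, $g$ and $g'$ are bounded. For the shared rule, Taylor's theorem and (2) give

$$g'=g-\eta H_\xi P_UN_\xi+O(\eta\lambda|D|+\eta^2\lambda^2).$$

For the fresh rule, $\mathbb Eg'=G+\nabla^2f(X)\mathbb E\Delta L+O(\eta^2\lambda^2)$, where $\mathbb E\Delta L=O(\eta\lambda|D|+\eta^2\lambda)$. For the simultaneous rule, $\mathbb Eg'=G$. □

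### A.3 Proof of Lemma 4.4

*Proof.* The derivative is

$$\partial\Theta[u,h]=(u+\widehat Yu+J_{\bar U}^*h,\ -J_{\bar U}u+h).$$

Its inner product with $(u,h)$ is at least $\frac12|(u,h)|^2$, because the terms containing $J_{\bar U}$ cancel. The domain is convex, so $|\Theta(p)-\Theta(p')|\ge\frac12|p-p'|$. Thus $\Theta$ is an injective local diffeomorphism with $\|(\partial\Theta)^{-1}\|\le2$. Since $\Theta$ is quadratic, its inverse also has bounded second derivative.

For $s<1/2$, consider the open ball of radius $s$ around $(U,0)$. Its image is open, and the image of its boundary is at distance at least $s/2$ from $\Theta(U,0)$. By connectedness, the image contains the open ball of radius $s/2$ around $\Theta(U,0)$. Since $\theta=\Theta(U,0)+(0,D)$, we obtain the claim about the image and the bound $d\le2|D|$.

Expanding $L$ gives $D=K_{\bar U}Y+L(\widehat Y\bar U)$, and the last term has norm at most $d^2/2$. At $(U,0)$, the equation $\partial\Theta[u,h]=(0,v)$ has solution $h=K_U^{-1}v$, $u=-\widehat hU$. Moving from $\Theta(U,0)$ to $\theta$ changes the derivative of the inverse by $O(|D|)$. □

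### A.4 Proof of Lemma 4.5

*Proof.* **One-step estimates.** These hold on $\mathcal G$ for all three rules. Write $\theta^+=\theta^\circ+R$, where

$$\theta^\circ=\Theta(\bar U,Y-\eta g),\qquad R=-\eta\big(\widehat g(U-\bar U),\ \mathcal Zg'-g\big).$$

Then $|\theta^\circ-\theta|\le C\eta\sqrt\lambda$ and $|R|\le C\eta z$, so both new points lie in the ball of Lemma 4.4. Lemma 4.3 gives

$$\mathbb ER=(0,\eta^2b(U))+O(\eta|D|d+\delta\eta^2\lambda).\tag{3}$$

If $\chi$ has uniformly bounded second derivative on that ball, Taylor's theorem at $\theta^\circ$ gives

$$\mathbb E\chi(\theta^+)=\mathbb E\chi(\theta^\circ)+\partial\chi(\theta)\,\mathbb ER+O(\eta^2\sqrt\lambda).\tag{4}$$

Apply (4) to $\Psi_1=d^2/2$ and $\Psi_2=\langle Y,H^{-1}Y\rangle/2$. Their derivatives at $\theta$ are $O(|D|)$, so the last two terms of (4) are $O(\mathcal E)$. Moreover,

$$\Psi_1(\theta^\circ)-\Psi_1(\theta)=-\eta\langle g,K_{\bar U}Y\rangle+\tfrac12\eta^2\langle g,K_{\bar U}g\rangle,$$

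$$\Psi_2(\theta^\circ)-\Psi_2(\theta)=-\eta\langle Y,H^{-1}g\rangle+O(\eta^2).$$

Both $K_{\bar U}Y$ and $H^{-1}G$ equal $D+O(|D|^2)$. Therefore

$$\mathbb E\Delta\Psi_1=-\eta\langle G,D\rangle+\tfrac12\eta^2\nu(U)+O(\mathcal E),\qquad \mathbb E\Delta\Psi_2=-\eta d^2+O(\mathcal E).\tag{5}$$

Next, define

$$\phi=-\langle M,L(\bar U)\rangle+\kappa\operatorname{tr}Q=\langle M,W-Y-X^*\rangle+\kappa\operatorname{tr}Q.$$

The first term has bounded derivatives and takes the same value at $\theta$ and $\theta^\circ$. For the shared rule, (2)–(4) and Lemma 4.4 give

$$\mathbb E\Delta\phi=\eta^2\big[\langle P_UK_U^{-1}M,\beta(U)\rangle+\kappa q(U)\big]+O(\eta|D|d+\mathcal E).$$

The same expansions show that the increments of $\Psi_1$, $\Psi_2$ and $\phi$ are $O(\eta z)$.

**Choice of $\Phi$.** By Assumption 4.2, the bracket is at least $c\lambda-C$. Put $\Phi=\phi-a_1\Psi_1-a_2\Psi_2$. Choose $a_1>0$ so small that $a_1\nu\le c\lambda$. Then choose $a_2$ so large that $\frac12a_1\mu\eta|D|^2+a_2\eta d^2$ absorbs the term $O(\eta|D|d)$. For small $\delta$, absorbing $\mathcal E$ yields

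$$\mathbb E\Delta\Phi\ge\eta^2(c\lambda-C),\qquad|\Delta\Phi|\le C\eta z,\qquad|\Phi|\le C\lambda.$$

Let $h$ be $\operatorname{arsinh}$ or $\arctan$. Both satisfy $|h''(x')|\le Ch'(x)$ for $|x-x'|\le1$. For a large constant $R_0$, it follows that

$$\mathbb E\Delta h(\Phi)\ge c\eta^2\lambda\,h'(\Phi)\qquad\text{when }|U|>R_0.\tag{6}$$

For $h=\operatorname{arsinh}$, the right side is at least $c\eta^2$. Also $|h(\Phi)|\le C\log(1/\eta)$ up to and including the exit step. Optional stopping gives the mean time $O(\mathsf T)$.

Choose $R_1$, independently of $\delta$, so that $\Phi\le R_1-1$ on $\mathcal G\cap\{|U|\le R_0\}$. Start with $\Phi\ge R_1$, and let $p$ be the probability of stopping outside $\mathcal G$. Optional stopping for $h=\arctan$ gives

$$\arctan R_1\le p\,\pi/2+(1-p)\arctan(R_1-1),$$

which bounds $p$ below. □

### A.5 Proof of Lemma 4.6

*Proof.* Let $|U|<r_0$ and put $\mathcal E_0=\eta|D|^2+\eta^2$. From $\bar U=(I+\widehat Y)^{-1}U$ we get $|\Delta\bar U|\le C\eta z|U|$. From (3) and (4) we get $|\mathbb E\Delta\bar U|\le C\mathcal E_0$. Since $Y=W-X^*+L(\bar U)$ and $|g'-g|\le C\eta|U|^2$,

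$$S:=-\Delta Y=\eta\mathcal Zg+\omega,\qquad|\omega|\le Cr_0\eta z,\qquad|\mathbb E\omega|\le Cr_0\mathcal E_0.$$

Let $\tilde U=e^{-\widehat Y}U$, $u=\tilde U/|\tilde U|$ and $v=S-\eta g$. Then $\tilde U^+=\Lambda\tilde U$, where $\Lambda=e^{-\widehat Y+\widehat S}(I-\eta\widehat g)e^{\widehat Y}$. The Taylor polynomial of $\Lambda$ of degree two in $(Y,S,\eta g)$ is

$$I+\widehat v+[\widehat Y,\eta\widehat g-\tfrac12\widehat S]+\tfrac12\widehat S^2-\eta\widehat S\widehat g.$$

The commutator is skew-symmetric, so

$$\log|\Lambda u|=\langle u,\widehat vu\rangle+\big(|\widehat vu|^2-\langle u,\widehat vu\rangle^2\big)-\tfrac12\eta^2|\widehat gu|^2+\mathrm{rem}.$$

We have $\Lambda=I$ whenever $S=\eta g=0$. Hence the remainder consists of a term linear in $(S,\eta g)$, with a coefficient $O(|Y|^2)$ determined by $\theta$, and a term $O(|Y|\eta^2z^2+\eta^3z^3)$. Its mean is $O(\delta\mathcal E_0)$.

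The expression in parentheses is a positive semidefinite quadratic form in $v$. If $u$ has factors $B_u,A_u$, its trace is

$$m|A_u|^2+n|B_u|^2-4|B_uA_u|^2\ge\min(m,n)-1\ge1.$$

Using $v=\eta(\mathcal Z-I)g+\omega$, inequality (1) and $|\widehat gu|\le|g|$, we obtain

$$\mathbb E\Delta\log|\tilde U|\ge\tfrac14\eta^2\mathbb E|g|^2-C(r_0+\delta)\mathcal E_0.$$

Here $\mathbb E|g|^2\ge c$, and (5) gives $\mathbb E\Delta\Psi_1\le-c\eta|D|^2+C\eta^2$. Choose $a_3>0$ small, and then $r_0$ and $\delta$ small. The function $\log|\tilde U|-a_3\Psi_1=\log|U|+O(1)$ then has drift at least $c\eta^2$. Optional stopping proves the claim. □

### A.6 Proof of Lemma 4.7

*Proof.* **A path.** Put $\phi_0(U)=-\langle M,L(U)\rangle+\kappa(|B|^2-|A|^2)$. Its second term is invariant under every map $U\mapsto e^{\widehat v}U$. Since $q$ takes both signs, $M\ne0$. If $U$ has a nonzero component in the negative spectral subspace of $\widehat M$, then $\phi_0(e^{-s\widehat M}U)\to\infty$ as $s\to\infty$.

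Any $U\ne0$ can be given such a component by finitely many maps $e^{\widehat v}$. Indeed, the orbit of a nonzero column $(p,p')\in\mathbb R^m\times\mathbb R^n$ spans a subspace invariant under all $\widehat v$. Suppose $p\ne0$, the other case being symmetric. Choose $0\ne h\perp p'$ and $v=ph^\top$. This shows that the subspace contains $(0,h)$. It therefore contains $\mathbb R^m\times\{0\}$, and then the whole space.

By compactness, there is a finite family of piecewise constant controls $v:[0,1]\to\mathbb R^{m\times n}$ with the following property. Whenever $r_0/2\le|\gamma(0)|\le2R_0$, one of them gives a solution of $\dot\gamma=\widehat v\gamma$ with $\phi_0(\gamma(1))>R_1+2$. These paths lie in a compact set avoiding zero. On bounded parts of $\mathcal G$, $\Phi=\phi_0(\bar U)+O(\delta)$. It therefore suffices to start $\gamma$ at $\bar U_0$ and keep $\bar U$ within a small fixed distance $\epsilon_0$ of it, until the path ends or the state leaves $\mathcal G$.

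**Following the path.** Fix a small $s\in(0,1)$. Run $\lfloor s/\eta^2\rfloor$ steps, evaluating $v$ and $\gamma$ at $t\eta^2/s$. Stop early on leaving $\mathcal G$ or the $\epsilon_0$-tube. Let $\zeta=(\mathcal Z-I)g'$. Its covariance $\Sigma$ satisfies $\Sigma\succeq cI$ by (1). Define a law $\mathbb Q$ by giving each step the density

$$1+\eta s^{-1}\langle\Sigma^{-1}K_Uv,\zeta\rangle.$$

For small $\eta$, this lies in $[1/2,3/2]$. It preserves the law of $\xi$ and adds $(0,-\eta^2s^{-1}K_Uv)$ to $\mathbb ER$. By (4) and Lemma 4.4, with constants independent of $s$,

$$\mathbb E_{\mathbb Q}\Delta\bar U=\eta^2s^{-1}\widehat v\bar U+O(\eta|D|^2+\eta^2+\delta\eta^2/s),$$

$$\mathbb E_{\mathbb Q}\Delta\Psi_1\le-c\eta|D|^2+C(\eta^2+\delta\eta^2/s).$$

Summing the second estimate gives $\mathbb E_{\mathbb Q}\sum_t\eta|D_t|^2\le C(s+\delta)$. The martingale part of $\bar U$ has total variance $O(s)$. Doob's and Grönwall's inequalities now bound the mean maximal distance from $\gamma$ by $C(\sqrt s+\delta)+o(1)$.

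For small $s$ and $\delta$, the event $\mathcal A$ of never leaving the tube thus has $\mathbb Q(\mathcal A)\ge1/2$. Also,

$$\mathbb E(d\mathbb Q/d\mathbb P)^2\le(1+C\eta^2/s^2)^{s/\eta^2}\le e^{C/s}.$$

Cauchy–Schwarz gives $\mathbb P(\mathcal A)\ge e^{-C/s}/4$. □

### A.7 Proof of Lemma 4.8

*Proof.* Define

$$V=\tfrac12|W-X^*|^2+\tfrac14|U|^2.$$

Along the flow $\dot U=-\widehat GU$, $\dot W=-G$, we have $\dot V=-\langle G,D\rangle\le0$ and $\dot F\le-|G|^2\le-2\mu F$. The flow therefore stays bounded and reaches $F<\ell/4$ in finite time. Its adapter never vanishes, because it solves a linear equation.

On bounded sets, one iteration has the Euler step of this flow as its mean, up to $O(\eta_t^2)$, and has variance $O(\eta_t^2)$. By Doob's and Grönwall's inequalities, the iterates converge in probability to the flow, uniformly on bounded time intervals. This proves the first claim.

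From $\tau_{\rm in}$ until $\sigma\wedge\tau_{\rm out}$, we have $|\Delta X|\le C\eta_t^{3/4}$ and $\mathbb E\Delta X=-\eta_tK_UG+O(\eta_t^2\lambda)$. Hence

$$|\Delta F|\le C\eta_t^{3/4},\qquad\mathbb E\Delta F\le-2\mu\eta_tF+C\eta_t^{3/2}.\tag{7}$$

It follows that $\mathbb Ee^{k\Delta F}\le1$ whenever $F\ge\ell/2$ and $0<k\le\eta_t^{-1/4}$. Consider an excursion above $\ell/2$ that begins with step $t$, and take $k=\eta_t^{-1/4}$. During the excursion $e^{kF}$ is a supermartingale. So $F$ exceeds $\ell$ during it, by time $\sigma$, with probability at most $Ce^{-k\ell/2}$. Sum over $t$. □

### A.8 Proof of Theorem 4.9

*Proof.* We work on the event in the first claim of Lemma 4.8.

**Lower bound.** The exact increment of $V$ is

$$\Delta V=-\eta\langle W-X^*,\mathcal Zg'\rangle-\eta\langle L,g\rangle+\tfrac12\eta^2|\mathcal Zg'|^2+\tfrac14\eta^2|\widehat gU|^2.\tag{8}$$

Before $\sigma\wedge\tau_{\rm out}$, we have $\lambda\le\eta^{-1/4}$ and $|W-X^*|\le\lambda$. The remainder in Lemma 4.3 contributes $O(\eta^2\lambda^2|D|+\eta^3\lambda^3)$ to the mean. This is $O(\mathcal E)$, since $\eta^2\lambda^2|D|\le\eta^{1/8}(\eta|D|^2+\eta^2\lambda)$. Thus, for every rule,

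$$\mathbb E\Delta V=-\eta\langle G,D\rangle+\eta^2\langle W-X^*,b(U)\rangle+\tfrac14\eta^2\nu(U)+O(\mathcal E).\tag{9}$$

Let $\mathcal V=1+V+|Q|^2$. The identity $|Q|^2+2|L|^2=|B^\top B|^2+|AA^\top|^2$ shows that $c\lambda^2\le\mathcal V\le C\lambda^2$ when $|D|\le1$. By (2) and (9), $\mathbb E\Delta\mathcal V\le C\eta^2\mathcal V$. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P(\sigma\le T,\ \sigma<\tau_{\rm out})\le C\eta^{1/2}e^{C\eta^2T}.$$

This tends to zero for $T=c\,\mathsf T$ with $c$ small. Lemma 4.8 completes the lower bound.

**Upper bound.** First suppose that $F\le\ell$ and $\eta\lambda>\delta$. Some minibatch satisfies $\langle N_\xi,P_UN_\xi\rangle\ge c|U|^2$. For that minibatch, (2) and $|g-N_\xi|\le C\delta^2$ give $|\Delta L|\ge c\delta$. Since $|\Delta W|\le C\eta^{3/4}(1+|\Delta L|)$, we get $|D^+|>\delta^2$ for small $\delta$. So from any such state, one step produces $F>\ell$ with probability at least a constant $p_3>0$.

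Decrease $r_1$ so that $2r_1<r_0$ and $r_1$ is below the lower bound on $|U_{\tau_{\rm in}}|$. Divide the time from $\tau_{\rm in}$ to $\tau_{\rm out}$ into rounds of five stages:

1. Wait until $|U|\ge r_0$.
2. Wait until $|U|\le R_0$.
3. Wait until $\Phi\ge R_1$, or $|U|\le2r_1$, or $\lceil\eta^{-2}\rceil$ steps have passed.
4. Wait until $|U|\le R_0$.
5. Take one more step.

Whenever the state is outside $\mathcal G$, skip to stage 5.

While $F\le\ell$, each step changes $|U|$ by a factor $1+O(\eta)$. So every round begins with $|U|\ge r_1$, and stage 3 begins with $r_0\le|U|\le R_0$. By Lemmas 4.5 and 4.6, each round has conditional mean length $O(\mathsf T)$.

By Lemmas 4.7 and 4.5, the state is outside $\mathcal G$ or has $F>\ell$ by the end of stage 4, with probability at least $p_1p_2$. Outside $\mathcal G$, either $F>\ell$ or $\eta\lambda>\delta$. Each round therefore reaches $\tau_{\rm out}$ with conditional probability at least $p_1p_2p_3$. Thus $\mathbb E(\tau_{\rm out}-\tau_{\rm in})\le C\mathsf T$ on our event, and Markov's inequality finishes the proof. □

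### A.9 Proof of Theorem 4.10

*Proof.* Put $\Upsilon=(1+V-\frac34\Psi_1)^{1/2}$. Before $\sigma\wedge\tau_{\rm out}$, (5) and (9) with $b=0$ give

$$\mathbb E\Delta(\Upsilon^2)=-\tfrac14\eta\langle G,D\rangle-\tfrac18\eta^2\nu(U)+O(\mathcal E)\le-c\eta F+\eta^2(C-c\lambda).\tag{10}$$

When $F\le\ell$, we have $c\sqrt\lambda\le\Upsilon\le C\lambda$. By (8) and $|L|\le|W-X^*|+1$, we also have $|\Delta(\Upsilon^2)|\le C\eta z\Upsilon$. Hence $|\Delta\Upsilon|\le C\eta z$.

Concavity of the square root now gives $\mathbb E\Delta\Upsilon\le-c\eta^2$ whenever $\Upsilon$ exceeds a large constant. We take this constant above the bound on $\Upsilon_{\tau_{\rm in}}$ supplied by Lemma 4.8. For a small fixed $k>0$, $e^{k\Upsilon}$ is then a supermartingale during each excursion above it. If $\sigma<\tau_{\rm out}$, then $\Upsilon_\sigma\ge c\eta^{-1/8}$. Summing over the starting times of excursions gives, on the event of Lemma 4.8,

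$$\mathbb P(\sigma\le T,\ \sigma<\tau_{\rm out})\le C\sum_{t\le T}\exp(-c\eta_t^{-1/8}).\tag{11}$$

Here $\eta_t=\eta$, but the argument holds for any nonincreasing sequence. For $T=\exp(\eta^{-1/9})$, both (11) and the bound of Lemma 4.8 tend to zero. This proves the first claim.

Summing (10) up to $T\wedge\sigma\wedge\tau_{\rm out}$ bounds the mean of $\sum_tF_t$ by $C(\eta^{-1}+\eta T)$. This proves the second. □

### A.10 Proof of Theorem 4.11

*Proof.* Use $\eta_t$ in the truncation and in the definition of $\mathcal G$ at time $t$. The one-step estimates are unchanged.

**Part 1.** Start the truncated iteration at a large time $t_0$ with $U\ne0$, and run the rounds of Appendix A.8 with $\ell=\ell_0$. Stage 1 ends almost surely because $\sum_t\eta_t^2=\infty$. By (6), a stage 2 or 4 that begins at time $t_1$ is unfinished at time $t$ with probability at most

$$C\log(1/\eta_t)\Big/\sum_{j=t_1}^{t-1}\eta_j^2.$$

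This tends to zero because $a<1/2$. Stage 3 lasts $O(\eta_t^{-2})=o(t)$ steps, during which the learning rate changes by a factor $1+o(1)$. The proof of Lemma 4.7 therefore applies with the clock $\sum_j\eta_j^2/s$.

Every round thus ends, and each succeeds with probability bounded below. So $F$ almost surely exceeds $\ell_0$ at some time $t\ge t_0$. For the original iteration, this gives

$$\mathbb P(U_{t_0}\ne0,\ F_t\le\ell_0\text{ for all }t\ge t_0)\le C\sum_{t\ge t_0}\exp(-\eta_t^{-1/4}/4).$$

Let $t_0\to\infty$.

**Part 2.** Sum the truncation probabilities, the bound of Lemma 4.8 and (11) over all times. Each sum tends to zero with $\eta$. So, with probability tending to one, no truncation occurs, $\tau_{\rm in}<\infty$ and $\sigma=\tau_{\rm out}=\infty$.

Fix $\ell'<\ell$. By (7) and $\sum_t\eta_t=\infty$, every excursion of $F$ above $\ell'/2$ almost surely ends on this event. The excursion bound of Appendix A.7 applies to $\ell'$ at all large times and is summable. By Borel–Cantelli, only finitely many excursions exceed $\ell'$. Let $\ell'\to0$ along a sequence. □

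### A.11 Proof of Proposition 5.1

*Proof.* Since example gradients have mean zero at $X^*$, minibatching divides $\beta$, $q$ and the noise covariances by the batch size. We may therefore use single examples. With residual $\epsilon=X^*x-y$,

$$\beta(U)=BB^\top\Gamma+\beta_2(A),\qquad\Gamma=\mathbb E[|x|^2\epsilon x^\top],\qquad\beta_2(A)=\mathbb E[|Ax|^2\epsilon x^\top].$$

Also $q(U)\ge s_2|A|^2-s_1|B|^2$, where $s_1=\|\mathbb EN_\xi N_\xi^\top\|$ and $s_2$ is the smallest eigenvalue of $\mathbb EN_\xi^\top N_\xi$. By the law of large numbers, Assumption 4.1 holds with probability tending to one in both cases.

Put $\Pi=P_UK_U^{-1}=I-K_U^{-1}$. Left multiplication by $BB^\top$ and right multiplication by $A^\top A$ are commuting positive semidefinite operators with sum $P_U$. Hence replacing $\Pi M$ by $M$ changes its inner product with $BB^\top\Gamma$ or $\Gamma A^\top A$ by $O(1)$, uniformly in $U$.

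**Part 1.** By openness and the law of large numbers, it suffices to check the population moments. Let $\gamma=\mathbb E|x|/n$. The variables $|x|$ and $x/|x|$ are independent, and $\mathbb E|x|^{k+2}=(n+k)\mathbb E|x|^k$. These facts give

$$X^*=\Gamma=\gamma X_\circ,\qquad\beta_2(A)=\frac{|A|^2\Gamma+2\Gamma A^\top A}{n+2}.$$

Take $M=\Gamma$. Since $\langle\Pi\Gamma,\Gamma\rangle\ge0$,

$$\langle\Pi M,\beta(U)\rangle\ge|B^\top\Gamma|^2+\tfrac2{n+2}|\Gamma A^\top|^2-O(1).$$

If $m\le n$, this is at least $c|B|^2-O(1)$, and a small $\kappa>0$ works. If $m>n$, it is at least $c|A|^2-O(1)$, and a small $\kappa<0$ works.

**Part 2.** Here $m<n$, and expectations defining the data moments are empirical. Let $M$ be the polar factor of $\Gamma$. Then $\|M\|=1$ and $\langle M,BB^\top\Gamma\rangle\ge\sigma_{\min}(\Gamma)|B|^2$. The matrix $\Pi M$ lies in the range of $P_U$, so it has rank at most $2r$. Its nuclear norm satisfies

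$$|\Pi M|^2\le\langle\Pi M,M\rangle\le\|\Pi M\|_*\le\sqrt{2r}\,|\Pi M|,$$

and is therefore at most $2r$.

Let $\mathcal T=\mathbb E[\epsilon\otimes x^{\otimes3}]$, and let $\|\mathcal T\|$ be its largest value on four unit vectors. Then $\|\beta_2(A)\|\le\|\mathcal T\||A|^2$. A suitable $\kappa$ thus exists whenever

$$\sigma_{\min}(\Gamma)\,s_2>2r\|\mathcal T\|\,s_1.\tag{12}$$

As $n_0\to\infty$, we have $s_1/s_2\to n/m$. By the normal equations, we may replace $x^{\otimes3}$ in $\mathcal T$ by the third Hermite tensor, and $|x|^2x$ in $\Gamma$ by $(|x|^2-n-2)x$. Both are uncorrelated with $x$ in the population. Replacing $\epsilon$ by $-\varsigma w$ then costs $o(n_0^{-1/2})$ in probability. The central limit theorem gives

$$\frac{\sqrt{n_0}}{\varsigma}(\Gamma,\mathcal T)\Rightarrow\big(\sqrt{2(n+2)}\,\mathsf G_1,\ \sqrt6\,\operatorname{Sym}\mathsf G_2\big).$$

Here $\mathsf G_1$ and $\mathsf G_2$ are each standard Gaussian, of shapes $m\times n$ and $m\times n\times n\times n$, and $\operatorname{Sym}$ averages over permutations of the last three indices.

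Davidson & Szarek (2001, Theorem II.13) prove that $\mathbb P(\sigma_{\min}(\mathsf G_1)<\sqrt n-\sqrt m-t)\le e^{-t^2/2}$. Take $t=(\sqrt n-\sqrt m)/2\ge(n-m)/(4\sqrt n)\ge17$.

For unit vectors, $|\bigotimes_iu_i-\bigotimes_iu_i'|^2\le\sum_i|u_i-u_i'|^2$. The Sudakov–Fernique inequality therefore gives $\mathbb E\|\mathsf G_2\|\le\sqrt m+3\sqrt n$. By Gaussian concentration, $\|\mathsf G_2\|\le5\sqrt n$ except with probability $e^{-n/2}$.

With probability greater than $0.99$, the limit of the rescaled $\sigma_{\min}(\Gamma)$ is thus at least $\sqrt2(n-m)/4$, and that of $\|\mathcal T\|$ is at most $5\sqrt{6n}$. These bounds imply (12) when $m(n-m)>40\sqrt3\,rn^{3/2}$, and $40\sqrt3<70$. □
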